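\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title[Anti-concentration for elliptic martingales]{A Sharp Dimension-free Anti-concentration Bound for Uniformly Elliptic Continuous Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines how much probability a uniformly elliptic continuous martingale can place near the boundary of a convex polyhedron. The instantaneous covariance of the martingale may depend on the past in any way, provided that it stays between $\lambda I_d$ and $I_d$ for a fixed $\lambda\in(0,1)$. Among polyhedra whose unit normals have Gaussian width at most $w$, the largest probability of a boundary layer of width $\epsilon$ at time one is of order $1\wedge[\epsilon(1+w)^{\kappa}]^{\alpha}$. Here $\kappa=(1+\sqrt{1-\lambda})/(1-\sqrt{1-\lambda})$, $\alpha$ is the known small-ball exponent of scalar martingales, and the constants depend on $\lambda$ only. The dimension, the number of facets, and the angles between them are unrestricted. We deduce a bound for all convex sets that is polynomial in $d$, and a Nazarov inequality for martingales whose covariances are comparable to a possibly singular matrix. For martingale differences with such covariances and finite third moments, we obtain the same critical width $w^{-\kappa}$, with a smaller outer exponent and a remainder depending on the sample size.

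\bigskip
\noindent\textsc{Keywords.} Anti-concentration; Convex set; Gaussian width; Nazarov's inequality; Vector-valued martingale
\end{abstract}

\maketitle

\section{Introduction}

Fix $\lambda\in(0,1)$. Let $\cM$ be the class of continuous martingales $M=\{M_t\}_{t\in[0,1]}$ in $\R^d$, for any $d\ge1$ and any filtration $\{\G_t\}$, such that $M_0=0$ and
\begin{equation}\label{eq:ell}
d\langle M\rangle_t=V_t\,dt,\qquad \lambda I_d\preceq V_t\preceq I_d.
\end{equation}
Nothing else is assumed about the adapted process $V$. In particular, $M_1$ can be the normalized sum of any conditionally Gaussian martingale difference sequence whose conditional variances obey the same bounds. Let $\cP$ be the class of functions
\[
f(x)=\max_{1\le j\le N}(a_j^\top x+b_j),\qquad N\ge1,\quad |a_j|=1,\quad b_j\in\R,
\]
where $|\cdot|$ is the Euclidean norm. We call the $a_j$ the normals of $f$. Their Gaussian width is
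\[
w(f):=\E\max_{1\le j\le N}a_j^\top Z\le\sqrt{2\ln N}\wedge\sqrt d,\qquad Z\sim\mathcal N(0,I_d).
\]
The set $\{|f|\le\epsilon\}$ is the layer swept out when every facet of the polyhedron $\{f\le0\}$ is moved inward and outward by $\epsilon$.

We ask how large the probability of this layer can be. Put
\[
\rho:=\sqrt{1-\lambda},\qquad \kappa:=\frac{1+\rho}{1-\rho},\qquad \theta:=\frac1\kappa,
\]
and let $\alpha\in(\lambda,1)$ be the scalar exponent defined by \eqref{eq:phi} below. We prove that for all $w\ge0$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\sup_{M\in\cM}\ \sup_{f\in\cP:\,w(f)\le w}\PM(|f(M_1)|\le\epsilon)\asymp 1\wedge\left[\epsilon(1+w)^{\kappa}\right]^{\alpha},
\end{equation}
with constants depending only on $\lambda$. It follows that the $\epsilon$-neighborhood of the boundary of any convex set in $\R^d$ has probability $O([\epsilon d^{\kappa/2}]^\alpha)$. Hence no convex set has a worse exponent in $\epsilon$ than a half-space. Since the normals may be arbitrarily close to one another, \eqref{eq:main} also covers the maximum coordinate of a martingale with $\lambda\Sigma\preceq V_t\preceq\Sigma$ for any correlation matrix $\Sigma$. Under the latter condition we also treat $n$ martingale differences with finite third moments. The bound is then of order $w(\epsilon+\delta_n)^{\theta}$, where $w$ is the expected maximum norm of $\mathcal N(0,\Sigma)$, and $\delta_n$ equals $n^{-1/4}$ times a moment factor and a logarithm of $d$.

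For a standard normal vector, the probability of the layer is $O(\epsilon[1+w(f)])$. This estimate grew out of the work of Ball (1993) and Nazarov (2003); see Chernozhukov et al.\ (2015, 2026) for versions involving the width. It is the step that turns smooth approximations into bounds on the Kolmogorov distance, and it tells us which estimation errors can be ignored in a high-dimensional statistic. It relies on the joint distribution: Cattaneo et al.\ (2025) showed that with normal marginals alone the dependence on $N$ can be linear.

For martingales, bounds of this type are available through Gaussian approximation. Kojevnikov and Song (2022), whose paper is our starting point, obtained an error of order $[\ln(ed)]^{5/4}n^{-1/4}$ when the conditional variances are non-singular and known at time zero. Their bound has a further term that measures the fluctuation of these variances, and this term does not vanish when the fluctuation is a fixed proportion of the variance. Belloni and Oliveira (2018), Wu et al.\ (2026), and Su and Sun (2026) allow random conditional variances, the last with optimal rates and singular covariances, but their bounds are small only when the total quadratic variation is nearly deterministic. Under \eqref{eq:ell} there is in general no Gaussian approximation, and these results do not control the layer.

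Even for $d=1$, a martingale satisfying \eqref{eq:ell} can concentrate more than a normal variable; see Gurel-Gurevich et al.\ (2014). The closest earlier results are those of Armstrong and Trokhimtchouk (2010) and Armstrong and Zeitouni (2016), who found the exact exponent for small balls in a fixed dimension. Their scalar result is the case $w=0$ of \eqref{eq:main}. Combined with a union bound, it gives $O(N\epsilon^\alpha)$. We replace $N$ by the optimal power of the width, which is at most a power of $\ln(eN)$.

The proof has three parts. We first show that the gap between two Gaussian convolutions of $f$ contracts along the path of $M$ at a rate that is free of the dimension. This produces $\kappa$. We then treat nearly parallel normals. There we use the fact that, to concentrate at the optimal rate, the martingale must keep the normal direction close to an extreme eigenvector of $V_t$. Finally, Sudakov's inequality and an absorption argument reduce the general case to this one.

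\section{Preliminary Results}

The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line. We write $\ln_+x:=1\vee\ln x$ and record the identities
\begin{equation}\label{eq:id}
\sqrt\kappa-\sqrt\lambda=\rho\sqrt\kappa,\qquad \sqrt{\kappa\lambda}=1+\rho,\qquad \frac{\kappa-1}{\rho\kappa}=1+\theta,\qquad \frac1\lambda=\frac{(\kappa+1)^2}{4\kappa}.
\end{equation}

For $g\in C^2(\R)$ let $\cA g(y):=\max_{v\in[\lambda,1]}vg''(y)+yg'(y)$. There exist $\alpha\in(\lambda,1)$ and a strictly positive $\phi\in C^2(\R)$ such that
\begin{equation}\label{eq:phi}
\cA\phi=-\alpha\phi,\qquad \phi(y)+|\phi'(y)|+|\phi''(y)|\le Ce^{-cy^2}.
\end{equation}
The function $\phi$ is the self-similar profile of the Barenblatt equation (Kamin et al., 1991; Armstrong and Trokhimtchouk, 2010). For the stated properties, see (1.10), Assumption 2.5, and Section 4.2 in Armstrong and Zeitouni (2016), whose exponent is our $\alpha/2$. We need a perturbation of $\phi$.

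\begin{lemma}\label{lem:psi}
There exist $p\in(0,\lambda/4]$ and $\psi\in C^2(\R)$, depending only on $\lambda$, such that $ce^{-|y|}\le\psi(y)\le Ce^{-|y|}$, $|\psi'|+|\psi''|\le C\psi$, and for all $y\in\R$ and $v\in[\lambda,1]$,
\begin{equation}\label{eq:psi}
v\psi''+y\psi'+\frac{2p}{\lambda}(1-v)(v-\lambda)\frac{(\psi')^2}{\psi}\le\left(-\alpha+\frac{p\theta}{4}\right)\psi.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\phi''$ has the sign of $z:=-y\phi'-\alpha\phi$, and $z(0)<0$. At a zero $y>0$ of $z$ we have $z'=\alpha(1+\alpha)\phi/y>0$. Also, $\phi$ cannot be concave on $(0,\infty)$, because it is positive and tends to zero. Thus $\phi''$ has exactly one positive zero $y_+$ and is positive beyond it. For $y>y_+$, integrating the equation gives
\[
\phi'(y)+y\phi(y)=-(1-\alpha)\int_y^\infty\phi .
\]
Hence $\phi'\le-y\phi$, and so $\int_y^\infty\phi\le\phi(y)/y$. It follows that $y\le-\phi'/\phi\le y+1/y$ and $\phi''/\phi\ge y^2-1$. The same argument applies on the negative half-line, where $\phi''$ has a single zero $y_-$.

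Let $\omega(y):=1/\cosh y$. We can therefore fix $R>2+\max|y_\pm|$ so that
\begin{equation}\label{eq:tails}
(\phi')^2\le2\phi\phi'',\qquad(\omega')^2\le2\omega\omega'',\qquad\cA\omega\le-\omega\qquad\text{for }|y|\ge R.
\end{equation}
Set
\[
\Lambda:=\frac2{\lambda^2}\Big(1+\max_{[-R,R]}\frac{(\phi')^2}{\phi}\Big),\qquad \tau:=\frac{\theta\min_{[-R,R]}\phi}{8(R+2)}.
\]
Let $\chi$ be the convolution of $(\tau/12)\sum_\pm(1-|y-y_\pm|)_+^3$ with a sufficiently narrow mollifier. Then $\chi$ is supported in $(-R,R)$, and $|\chi|$, $|\chi'|$, and $\chi''$ are at most $\tau$. Because of the concave corners at $y_\pm$, we also have $\chi''\le-\Lambda$ on an open set $O$ containing $y_\pm$. Consequently,
\[
\cA\chi+\alpha\chi\le(R+2)\tau-\lambda\Lambda1_O.
\]

Take $\psi:=\phi+p^2\omega+p\chi$. As $(1-v)(v-\lambda)\le(1-v)\wedge(v-\lambda)$, the left side of \eqref{eq:psi} is at most $\cA\psi+\Gamma$, where
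\[
\Gamma:=\left[\frac{2p}\lambda\frac{(\psi')^2}\psi-|\psi''|\right]_+.
\]
For $|y|\ge R$, \eqref{eq:tails} and the Cauchy--Schwarz inequality give $(\psi')^2\le2\psi\psi''$, so that $\Gamma=0$. In the same region $\cA\psi\le-\alpha\psi$, since $\cA$ is subadditive. On $[-R,R]$ we have $\psi\to\phi$ in $C^2$ as $p\to0$, and $|\phi''|$ is bounded away from zero outside $O$. Thus $\Gamma\le p\lambda\Lambda1_O$ for small $p$, and
\[
\cA\psi+\alpha\psi+\Gamma\le Cp^2+p(R+2)\tau\le p\theta\psi/4.
\]
Once $p$ is fixed, the remaining bounds follow from \eqref{eq:phi}.
\end{proof}

For $f\in\cP$ and $v\ge0$ let $f_v(x):=\E f(x+\sqrt vZ)$. For $v>0$ this is a smooth convex function whose gradient lies in the convex hull of the normals. The function $r\mapsto f_{r^2}(x)$ is convex and non-decreasing on $[0,\infty)$, with derivative $r\Delta f_{r^2}(x)$. Given $M\in\cM$, we write $s=e^{-u}$ for the remaining time and define, for $u\ge0$,
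\[
Y_u:=\frac{f_{\lambda s}(M_{1-s})}{\sqrt s},\qquad D_u:=\frac{(f_{\kappa s}-f_{\lambda s})(M_{1-s})}{\sqrt s},\qquad J_u:=\rho\kappa\sqrt s\,\Delta f_{\kappa s}(M_{1-s}).
\]
Thus $Y$ is the rescaled position relative to the boundary, and $D$ measures how far $f$ is from being affine at the current scale. If $f$ is affine, then $D\equiv0$. Otherwise $\Delta f_v>0$ everywhere, and so $D>0$. Since $f(x+y)\le f(x)+\max_ja_j^\top y$,
\begin{equation}\label{eq:D0}
D_0=f_\kappa(0)-f_\lambda(0)\le\sqrt\kappa\,w(f).
\end{equation}
Let $U_u:=\int_0^{1-s}(1-t)^{-1/2}dM_t$, so that $d\langle U\rangle_u=V_{1-s}\,du$.

\begin{lemma}\label{lem:dyn}
Let $\xi:=\nabla f_{\lambda s}(M_{1-s})$ and $\zeta:=\nabla f_{\kappa s}(M_{1-s})-\xi$. Then $D\le J$, and
\begin{equation}\label{eq:dyn}
dY=(Y/2+\mu)\,du+\xi^\top dU,\qquad dD=\nu\,du+\zeta^\top dU,
\end{equation}
where $0\le\mu\le D$ and $\nu\le-\theta J/2$. If the set of normals has diameter at most $\eta$, then
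\begin{equation}\label{eq:cap}
|\zeta|\le\eta,\qquad 1-|\xi|^2\le C\eta(1\wedge D),\qquad|\xi^\top\zeta|\le C\eta J+\eta|\zeta|.
\end{equation}
\end{lemma}

\begin{proof}
Compare the chord of $r\mapsto f_{r^2}$ over $[\sqrt{\lambda s},\sqrt{\kappa s}]$ with its tangents at the endpoints. By \eqref{eq:id}, this gives
\begin{equation}\label{eq:chord}
\rho(1+\rho)\sqrt s\,\Delta f_{\lambda s}(M_{1-s})\le D\le J.
\end{equation}
For $b>0$ and $s=1-t$, It\^o's formula yields
\begin{equation}\label{eq:ito}
df_{bs}(M_t)=\tfrac12\tr\left[(V_t-bI_d)\nabla^2f_{bs}(M_t)\right]dt+\nabla f_{bs}(M_t)^\top dM_t.
\end{equation}
The Hessian is positive semidefinite and $dt=s\,du$. Taking $b=\lambda$, we get the equation for $Y$ with $0\le\mu\le\rho^2\sqrt s\,\Delta f_{\lambda s}/2\le D$. Taking $b=\kappa$ and subtracting, we get
\[
\nu\le\frac D2-\frac{\kappa-1}2\sqrt s\,\Delta f_{\kappa s}=\frac D2-\frac{1+\theta}2J\le-\frac\theta2J.
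\]

Now suppose that the normals have diameter at most $\eta$. Both $\xi$ and $\xi+\zeta$ lie in their convex hull, so $|\zeta|\le\eta$ and $|\xi|\ge1-\eta$. Let $B$ be a standard Brownian motion and $K_t:=\nabla^2f_{v-t}(x+B_t)$. Gaussian integration by parts, applied to $\nabla f-a_1$, shows that $0\preceq K_t\preceq\eta(v-t)^{-1/2}I_d$. Moreover, $\E\tr K_t=\Delta f_v(x)$. The martingale $\nabla f_{v-t}(x+B_t)$ ends at a unit vector a.s., and therefore
\[
1-|\nabla f_v(x)|^2=\E\int_0^v\tr K_t^2\,dt\le2\eta\sqrt v\,\Delta f_v(x).
\]
By \eqref{eq:chord}, $1-|\xi|^2\le C\eta D$ and $1-|\xi+\zeta|^2\le C\eta J$. It remains to use the identity $2\xi^\top\zeta=|\xi+\zeta|^2-|\xi|^2-|\zeta|^2$.
\end{proof}

The drift in \eqref{eq:ito} is non-negative for $b=\lambda$ and non-positive for $b=1$. This is the usual volatility comparison for convex functions (El Karoui et al., 1998). Since the gradients have norm at most one, for $0\le s'\le s\le1$ and $z>0$ we have
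\begin{equation}\label{eq:exp}
\begin{aligned}
\E[e^{zf_{s'}(M_{1-s'})}\mid\G_{1-s}]&\le e^{zf_s(M_{1-s})+z^2s/2},\\
\E[e^{-zf(M_1)}\mid\G_{1-s}]&\le e^{-zf_{\lambda s}(M_{1-s})+z^2s/2}.
\end{aligned}
\end{equation}
Let $\epsilon\le1$ and $u_\epsilon:=2\ln(1/\epsilon)$. Taking $s'=0$, $s=\epsilon^2$, and $z=1/\epsilon$, and using $f_s\le f_{\kappa s}$, we obtain
\begin{equation}\label{eq:term}
\PM(|f(M_1)|\le\epsilon\mid\G_{1-\epsilon^2})\le C\exp(D_{u_\epsilon}-|Y_{u_\epsilon}|).
\end{equation}

For an It\^o process $h$ indexed by $u$, we write $\cL h$ for \emph{twice} its drift coefficient. If $h\ge0$ and $\cL h\le-\alpha h$ between two stopping times, then $e^{\alpha u/2}h_u$ is a supermartingale between them.

\section{Main Results}

Write $Q(f,M,\epsilon):=\PM(|f(M_1)|\le\epsilon)$. We begin with nearly parallel normals.

\begin{lemma}\label{lem:cap}
There is $\eta>0$, depending only on $\lambda$, with the following property. If the normals of $f\in\cP$ have diameter at most $\eta$, then $Q(f,M,\epsilon)\le Ce^{CD_0}\epsilon^\alpha$ for all $M\in\cM$ and $\epsilon\in(0,1]$.
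\end{lemma}

\begin{proof}
Take $p$ and $\psi$ from Lemma \ref{lem:psi}, and choose $C_0\ge1$ with $|\psi'|+|\psi''|\le C_0\psi$. Put $b:=2C_0/\theta$ and
\[
H:=\psi(Y)D^pe^{bD}.
\]
We first show that for sufficiently small $\eta\le1/2$,
\begin{equation}\label{eq:H}
\cL H\le-(\alpha+p\theta/2)H.
\end{equation}
This is trivial if $D\equiv0$, so assume that $D>0$. The constants below do not depend on $\eta$. With $\ell:=\psi'(Y)/\psi(Y)$ and $k:=p/D+b$, \eqref{eq:dyn} gives
\begin{equation}\label{eq:LH}
\frac{\cL H}H=\xi^\top V\xi\,\frac{\psi''}\psi+(Y+2\mu)\ell+2k\nu+\Big(k^2-\frac p{D^2}\Big)\zeta^\top V\zeta+2k\ell\,\xi^\top V\zeta.
\end{equation}
Let $\hat\xi:=\xi/|\xi|$, $v:=\hat\xi^\top V\hat\xi$, $\delta:=(1-v)(v-\lambda)$, and $\sigma:=|\zeta|/D$. From $(I_d-V)(V-\lambda I_d)\succeq0$ we get $|V\hat\xi-v\hat\xi|^2\le\delta$, which is the inequality of Bhatia and Davis (2000). Hence, by \eqref{eq:cap},
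\[
|\xi^\top V\zeta|\le|\xi^\top\zeta|+\sqrt\delta\,|\zeta|\le C\eta J+(\eta+\sqrt\delta)|\zeta|.
\]
Also $|\xi^\top V\zeta|\le\eta$, $k^2\le2p^2/D^2+2b^2$, and $p\le1/4$. The terms of \eqref{eq:LH} therefore satisfy
\begin{align*}
\xi^\top V\xi\,\psi''/\psi&\le v\psi''/\psi+C\eta,\\
2\mu\ell+2k\nu&\le2C_0D-b\theta J-p\theta J/D\le-p\theta J/D,\\
(k^2-p/D^2)\,\zeta^\top V\zeta&\le-p\lambda\sigma^2/2+C\eta,\\
2k\ell\,\xi^\top V\zeta&\le C\eta+C\eta J/D+2p|\ell|(\eta+\sqrt\delta)\sigma.
\end{align*}
Maximizing over $\sigma$, we find that
\[
2p|\ell|(\eta+\sqrt\delta)\sigma-\frac{p\lambda}2\sigma^2\le\frac{2p}\lambda\,\delta\ell^2+C\eta.
\]
Now \eqref{eq:psi} and $J/D\ge1$ yield
\[
\cL H/H\le-\alpha+p\theta/4-(p\theta-C\eta)J/D,
\]
and \eqref{eq:H} holds as soon as $C\eta\le p\theta/4$.

Next, by \eqref{eq:phi}, \eqref{eq:cap}, and $D\le D^pe^{D}$,
\begin{align*}
\cL\phi(Y)&=|\xi|^2v\phi''(Y)+(Y+2\mu)\phi'(Y)\\
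&\le-\alpha\phi(Y)+CDe^{-|Y|}\le-\alpha\phi(Y)+C_1H.
\end{align*}
Thus $h:=\phi(Y)+2C_1H/(p\theta)$ satisfies $\cL h\le-\alpha h$, and
\[
\E h_{u_\epsilon}\le\epsilon^\alpha h_0\le Ce^{CD_0}\epsilon^\alpha.
\]
The last bound is unchanged if $f$ is replaced by $f-j\epsilon$, $j\in\mathbb Z$. It therefore also holds for each $\E\phi(Y_{u_\epsilon}-j)$. Considering the cases $D\ge1$ and $D<1$ separately, we have
\[
e^{D-|Y|}\le CH+C\sum_{j\in\mathbb Z}e^{-|j|}\phi(Y-j).
\]
The result follows from \eqref{eq:term}.
\end{proof}

The next lemma reduces the problem to functions with $f_\kappa(0)$ bounded above. For $W>0$ and $\epsilon_0\in(0,1)$ define
\[
G(W,\epsilon_0):=\sup\left\{\epsilon^{-\alpha}Q(f,M,\epsilon):\ \epsilon\ge\epsilon_0,\ M\in\cM,\ f\in\cP,\ f_\kappa(0)\le W\right\}.
\]
The supremum extends over all dimensions. It is finite because it does not exceed $\epsilon_0^{-\alpha}$.

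\begin{lemma}\label{lem:loc}
There is $W>0$, depending only on $\lambda$, such that for all $f\in\cP$, $M\in\cM$, and $\epsilon\in[\epsilon_0,1]$,
\[
Q(f,M,\epsilon)\le C\,[1+G(W,\epsilon_0)]\left[\epsilon(1+D_0)^\kappa\right]^\alpha\big(1\wedge e^{f_1(0)}\big).
\]
\end{lemma}

\begin{proof}
Let $s_0=e^{-u_0}:=(1+D_0)^{-2\kappa}$. If $\epsilon^2>s_0$, the assertion follows from $Q(f,M,\epsilon)\le1\wedge\E e^{1+f(M_1)}$ and \eqref{eq:exp}. Assume that $\epsilon^2\le s_0$, i.e., $u_0\le u_\epsilon$.

Set $b:=4/\theta$ and $h:=e^{bD}/\cosh Y$. Using \eqref{eq:dyn}, $|\xi|\le1$, $|\zeta|\le2$, and $y\tanh y\ge|y|-1$, we get
\[
\cL h/h\le2+4b+4b^2-|Y|-2D.
\]
Hence $\cL h\le-\alpha h$ whenever $|Y|+D\ge W:=3+4b+4b^2$. Let $G:=G(W,\epsilon_0)$,
\[
\tau:=u_\epsilon\wedge\inf\{u\ge u_0:|Y_u|+D_u\le W\},\qquad s:=e^{-\tau}.
\]
Conditionally on $\G_{1-s}$, the process $t\mapsto(M_{1-s+st}-M_{1-s})/\sqrt s$ belongs to $\cM$. The function $\tilde f(x):=f(M_{1-s}+\sqrt sx)/\sqrt s$ belongs to $\cP$, and $\tilde f_\kappa(0)=Y_\tau+D_\tau$. On $\{\tau<u_\epsilon\}$, the conditional probability of $\{|f(M_1)|\le\epsilon\}$ is thus at most $G(\epsilon/\sqrt s)^\alpha$, while $h_\tau\ge e^{-W}$. On $\{\tau=u_\epsilon\}$, it is at most $Ch_\tau$ by \eqref{eq:term}. Consequently,
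\[
Q(f,M,\epsilon)\le C(1+G)\epsilon^\alpha\,\E[e^{\alpha\tau/2}h_\tau]\le C(1+G)\epsilon^\alpha s_0^{-\alpha/2}\,\E h_{u_0}.
\]

It remains to show that $\E h_{u_0}\le C(1\wedge e^{f_1(0)})$. Since $\nu\le-\theta D/2$,
\[
D_{u_0}\le e^{-\theta u_0/2}D_0+\int_0^{u_0}e^{-\theta(u_0-u)/2}\zeta^\top dU_u.
\]
The first term is at most one, and the integral has quadratic variation at most $4/\theta$. Therefore $\E e^{2bD_{u_0}}\le C$. Furthermore,
\[
\frac1{\cosh Y_{u_0}}\le2\big(1\wedge e^{\sqrt{s_0}\,Y_{u_0}}\big)\le2\big(1\wedge e^{f_{s_0}(M_{1-s_0})}\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:exp} with $z=2$ complete the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
There is $C>0$, depending only on $\lambda$, such that for all $M\in\cM$, $f\in\cP$, and $\epsilon>0$,
\[
\PM(|f(M_1)|\le\epsilon)\le C\left[\epsilon\,(1+w(f))^\kappa\right]^\alpha.
\]
\end{theorem}

\begin{proof}
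By Lemma \ref{lem:loc} and \eqref{eq:D0}, it suffices to bound $G:=G(W,\epsilon_0)$ uniformly in $\epsilon_0$. Values $\epsilon>1$ contribute at most one to $G$. So let $\epsilon\in[\epsilon_0,1]$ and $f_\kappa(0)\le W$. We split the indices of $f$ at a level $k>0$ chosen below, omitting empty groups.

Let $f^{(0)}$ be the maximum over the indices with $b_j\le-k$, and let $g(r):=\E f^{(0)}(rZ)$. Then $g$ is convex, $g(0)\le-k$, and $g(\sqrt\kappa)\le W$. With $z:=W-g(1)$, convexity gives
\[
z\ge(1-\kappa^{-1/2})k,\qquad g(\sqrt\kappa)-g(\sqrt\lambda)\le\frac{\sqrt\kappa-\sqrt\lambda}{\sqrt\kappa-1}\,z.
\]
Lemma \ref{lem:loc} then implies that
\[
Q(f^{(0)},M,\epsilon)\le C(1+G)\epsilon^\alpha(1+z)^{\kappa\alpha}e^{-z}\le\tfrac12(1+G)\epsilon^\alpha,
\]
provided that $k$ is large enough. We fix such a $k$, which depends only on $\lambda$.

The remaining normals satisfy
\[
\sqrt\kappa\,\E\max_{j:\,b_j>-k}a_j^\top Z\le W+k.
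\]
By Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18), a set of Gaussian width $w$ can be partitioned into at most $\exp(Cw^2/\eta^2)$ sets of diameter at most $\eta$. With $\eta$ from Lemma \ref{lem:cap}, we obtain $m\le C$ groups. Let $f^{(1)},\ldots,f^{(m)}$ be the corresponding maxima. Each has $D_0\le W+k$ by \eqref{eq:D0}, so $Q(f^{(l)},M,\epsilon)\le C\epsilon^\alpha$ for $l\ge1$.

At every point, $f$ equals one of the $f^{(l)}$. Hence $Q(f,M,\epsilon)\le\sum_{l=0}^mQ(f^{(l)},M,\epsilon)$, and taking the supremum gives $G\le C+(1+G)/2$. Since $G$ is finite, $G\le2C+1$.
\end{proof}

For a $d\times d$ correlation matrix $\Sigma$, let $w_\Sigma:=\E\|\Sigma^{1/2}Z\|_\infty$. Note that $\sqrt{2/\pi}\le w_\Sigma\le\sqrt{2\ln(2d)}$.

\begin{corollary}\label{cor}
Let $\epsilon>0$.

\noindent\textup{(i)} For every $M\in\cM$ in $\R^d$ and every convex set $A\subset\R^d$,
\[
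\PM(\operatorname{dist}(M_1,\partial A)\le\epsilon)\le C[\epsilon d^{\kappa/2}]^\alpha.
\]
\textup{(ii)} Let $\Sigma$ be a correlation matrix, possibly singular, and replace the bounds in \eqref{eq:ell} by $\lambda\Sigma\preceq V_t\preceq\Sigma$. Then
\[
\sup_{r\in\R^d}\PM\Big(\big|\max_{1\le j\le d}(M_{1,j}-r_j)\big|\le\epsilon\Big)\le C[\epsilon w_\Sigma^\kappa]^\alpha\le C\big[\epsilon(\ln_+d)^{\kappa/2}\big]^\alpha.
\]
\end{corollary}

\begin{proof}
(i) Assume that $\partial A\ne\emptyset$ and let $f(x):=\sup_{|a|=1}(a^\top x-\sup_{y\in A}a^\top y)$. This function is $1$-Lipschitz and vanishes on $\partial A$. It is the pointwise limit of an increasing sequence in $\cP$ whose members have width at most $\sqrt d$. Apply Theorem \ref{thm:upper} with $2\epsilon$ and use Fatou's lemma.

(ii) Write $\Sigma=LL^\top$, where $L$ has full column rank. The rows of $L$ are unit vectors, and $M=LM'$ for some $M'\in\cM$. Apply Theorem \ref{thm:upper} to $M'$.
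\end{proof}

We now show that both exponents are attained by the same example. The example rewards a coordinate with high volatility as long as its distance from the boundary stays near $s^{(1+\theta)/2}$, where $s$ is the remaining time. This curve is suggested by the power functions that are extremal in reverse H\"older inequalities (D'Apuzzo and Sbordone, 1990). Cardaliaguet (2009) used such inequalities for optimal paths of Hamilton--Jacobi equations.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\lambda$, such that for all $d\ge1$ and $\epsilon>0$ there exist $r\in\R^d$ and $M\in\cM$ in $\R^d$ with independent coordinates for which
\[
\PM\Big(\big|\max_{1\le j\le d}(M_{1,j}-r_j)\big|\le\epsilon\Big)\ge c\left(1\wedge\big[\epsilon(\ln_+d)^{\kappa/2}\big]^\alpha\right).
\]
\end{theorem}

Taking $d=\lfloor e^{w^2/2}\rfloor$ and using Theorem \ref{thm:upper}, we obtain \eqref{eq:main}.

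\begin{proof}
\emph{Step 1.} We first recover the scalar bound: for $|y|\le1$ and $\epsilon'\in(0,1]$, there is a scalar $M\in\cM$ with
\begin{equation}\label{eq:scalar}
\PM(|y+M_1|\le\epsilon')\ge c(\epsilon')^\alpha.
\end{equation}
Let $\delta\in(0,1]$ and $s:=1+\delta^2-t$. Put $\sigma^2(t,x):=\lambda$ if $\phi''(x/\sqrt s)<0$, and $\sigma^2(t,x):=1$ otherwise. The equation $dR_t=\sigma(t,R_t)\,dB_t$, $R_0=y$, has a weak solution because $\sigma$ is measurable, bounded, and bounded away from zero (Krylov, 1980, Section 2.6). By \eqref{eq:phi}, $s^{-\alpha/2}\phi(R_t/\sqrt s)$ is a martingale, so $\E\phi(R_1/\delta)\ge c\delta^\alpha$. By Theorem \ref{thm:upper}, every interval of length $\delta$ has probability at most $C\delta^\alpha$ under the law of $R_1$. Hence the event $\{|R_1|>k\delta\}$ contributes at most $Ce^{-k}\delta^\alpha$ to this expectation. Fixing a large $k$ and taking $\delta=\epsilon'/k$ proves \eqref{eq:scalar}. By halving $\epsilon'$ and rounding $y$ to a finite grid, we may choose the law of $M$ measurably in $y$.

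\emph{Step 2.} For integers $k\ge1$ define
\[
s_k:=k^{2\kappa},\qquad x_k:=k^{\kappa+1}-k^{\kappa+1/2},\qquad I_k:=[x_k-k^{\kappa-1},\,x_k+k^{\kappa-1}].
\]
Fix an integer $K\ge1$. We construct a scalar martingale $R$ on $[0,s_K]$ with $R_0=x_K$. Say that $R$ passes test $k$ if $R_{s_K-s_k}\in I_k$. The tests take place in the order $K,K-1,\ldots,1$. The process has variance rate one until it fails a test, and variance rate $\lambda$ from then on. If it passes all tests, it lies in $I_1=[-1,1]$ with one unit of time left, and it then follows the rule of Step 1.

Let $q_k$ be the probability of passing tests $K,\ldots,k$, so that $q_K=1$. Uniformly in $x\in I_{k+1}$ and $x'\in I_k$,
\begin{align*}
x-x'&=(\kappa+1)k^\kappa-(\kappa+\tfrac12)k^{\kappa-1/2}+O(k^{\kappa-1}),\\
s_{k+1}-s_k&=2\kappa k^{2\kappa-1}(1+O(1/k)).
\end{align*}
Integrating the normal transition density over $I_k$ and using \eqref{eq:id}, we find that
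\[
\ln\frac{q_{k+1}}{q_k}\le\frac k\lambda-\frac{(\kappa+1)(2\kappa+1)}{4\kappa}k^{1/2}+C\ln(k+1).
\]
Summation gives, for $1\le k<K$,
\begin{equation}\label{eq:q}
\ln\frac{q_{k+1}}{q_1}\le\frac{k^2}{2\lambda}-\frac{(\kappa+1)(2\kappa+1)}{6\kappa}k^{3/2}+Ck\ln(k+1).
\end{equation}
In particular, $q_1\ge e^{-C_2(K-1)^2}$ for a constant $C_2$.

Suppose that $R$ has passed tests $K,\ldots,k+1$ and is at $x\in I_{k+1}$, so that $x=k^{\kappa+1}(1-k^{-1/2}+O(1/k))$. On the event that it fails test $k$, its terminal value coincides with a normal variable with mean $x$ and variance
\[
s_{k+1}-s_k+\lambda s_k=\lambda k^{2\kappa}(1+O(1/k)).
\]
The conditional probability of failing test $k$ and ending below zero is therefore at most
\[
\exp\Big(-\frac{k^2}{2\lambda}+\frac{k^{3/2}}\lambda+Ck\Big).
\]
When we multiply by $q_{k+1}$ and use \eqref{eq:q}, the terms in $k^2$ cancel, and the coefficient of $k^{3/2}$ is
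\[
\frac1\lambda-\frac{(\kappa+1)(2\kappa+1)}{6\kappa}=-\frac{\kappa^2-1}{12\kappa}<0.
\]
The resulting bounds are summable in $k$. Consider the events
\begin{align*}
E&:=\{\text{all tests are passed and }|R_{s_K}|\le\epsilon'\},\\
E'&:=\{\text{all tests are passed or }R_{s_K}<0\}.
\end{align*}
We have $E\subset E'$, $\PM(E)\ge cq_1(\epsilon')^\alpha$, and $\PM(E')\le C_3q_1$, where $C_3\ge1$ does not depend on $K$.

\emph{Step 3.} Let $K:=1+\lfloor(\ln d/C_2)^{1/2}\rfloor$, $\epsilon':=1\wedge\epsilon K^\kappa$, and $m:=\lceil1/(2C_3q_1)\rceil$. Then $m\le1/q_1\le d$. Take independent copies $R^{(1)},\ldots,R^{(m)}$ of $R$, with corresponding events $E_j$ and $E_j'$. The events $E_j\setminus\bigcup_{i\ne j}E_i'$ are disjoint, and on each of them $|\min_iR^{(i)}_{s_K}|\le\epsilon'$. Their total probability is at least
\[
m\cdot cq_1(\epsilon')^\alpha\,[1-(m-1)C_3q_1]\ge\frac{c(\epsilon')^\alpha}{4C_3}.
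\]
For $j\le m$ set $M_{t,j}:=(x_K-R^{(j)}_{ts_K})/K^\kappa$ and $r_j:=x_K/K^\kappa$. For $j>m$ use independent Brownian motions and sufficiently large $r_j$. Since $K\ge c(\ln_+d)^{1/2}$, the result follows.
\end{proof}

Finally, we return to the setting of Kojevnikov and Song (2022). Let $\{X_i\}_{i=1}^n$ be martingale differences in $\R^d$ with respect to a filtration $\{\F_i\}_{i=0}^n$, where $\F_0$ is arbitrary, and let $S:=n^{-1/2}\sum_{i=1}^nX_i$. Probabilities given $\F_0$ refer to a regular conditional distribution.

\begin{theorem}\label{thm:mds}
Suppose that for an $\F_0$-measurable correlation matrix $\Sigma$, possibly singular,
\[
\lambda\Sigma\preceq\E[X_iX_i^\top\mid\F_{i-1}]\preceq\Sigma\quad\text{a.s.},\qquad1\le i\le n.
\]
Let $T:=\Sigma^{1/2}Z$ with $Z$ independent of $\F_n$, and suppose that
\[
\gamma:=\max_{1\le i\le n}\E[\|X_i\|_\infty^3+\|T\|_\infty^3\mid\F_0]<\infty\quad\text{a.s.}
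\]
Put $\delta_n:=(\gamma/w_\Sigma)^{1/2}(\ln_+d)\,n^{-1/4}$. Then for every $\epsilon>0$,
\[
\sup_{r\in\R^d}\PM\Big(\big|\max_{1\le j\le d}(S_j-r_j)\big|\le\epsilon\ \Big|\ \F_0\Big)\le Cw_\Sigma(\epsilon+\delta_n)^{\theta}\quad\text{a.s.},
\]
where $C$ depends only on $\lambda$.
\end{theorem}

\begin{proof}
Working under the conditional law, we may assume that $\F_0$ is trivial. We may also assume that $\epsilon\ge\delta_n$. Since $\gamma\ge w_\Sigma^3$, this implies $n\epsilon^2\ge c$. As in Chernozhukov et al.\ (2013), we use the smooth maximum
\[
F(x):=\beta^{-1}\ln\Big(1+\sum_{j=1}^de^{\beta(x_j-r_j)}\Big),\qquad\beta:=\frac{\ln(d+1)}\epsilon.
\]
It is convex and $1$-Lipschitz in the maximum norm, and its third derivative in a direction $y$ is at most $8\beta^2\|y\|_\infty^3$ in absolute value. With $m(x):=\max_j(x_j-r_j)$, we have $0\le F-m_+\le\epsilon$. Hence, for $t\ge8\epsilon$ and $|m(x)|\le\epsilon$,
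\[
\E F(x+tT)-F(x)\ge\E[m(x)+tZ_1]_+-m(x)_+-\epsilon\ge\frac t{\sqrt{2\pi}}-2\epsilon\ge\epsilon.
\]
The left side is non-negative for every $x$ by Jensen's inequality. Thus
\begin{equation}\label{eq:gap}
\epsilon\,\PM(|m(S)|\le\epsilon)\le\E F(S+tT)-\E F(S),\qquad t\ge8\epsilon.
\end{equation}

For $0\le k\le n$ and $v\ge0$ define
\[
g_k(v):=\E F\Big(n^{-1/2}\sum_{i=1}^{n-k}X_i+\sqrt{v/n}\,T\Big).
\]
Expand the convex function $x\mapsto\E F(x+\sqrt{v/n}\,T)$ to second order around $n^{-1/2}\sum_{i\le n-k}X_i$. We do this for the increment $X_{n-k+1}/\sqrt n$ and for independent normal increments with variances $\lambda\Sigma/n$ and $\Sigma/n$. The linear terms have mean zero, and the quadratic terms are ordered in mean by assumption. With $\varepsilon_n:=2\beta^2\gamma n^{-3/2}$, we obtain for $k\ge1$
\begin{equation}\label{eq:step}
g_k(v+\lambda)-\varepsilon_n\le g_{k-1}(v)\le g_k(v+1)+\varepsilon_n.
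\end{equation}

Let $\Gamma_k:=g_k(\kappa k)-g_k(\lambda k)\ge0$ and $a:=(1+\theta)/2<1$. The function $g_k$ is convex in $\sqrt v$. Using \eqref{eq:step}, the inequality $\sqrt{\kappa k-\kappa+1}\le\sqrt{\kappa k}-(\kappa-1)/(2\sqrt{\kappa k})$, and \eqref{eq:id}, we get
\begin{align*}
\Gamma_{k-1}&\le g_k(\kappa k-\kappa+1)-g_k(\lambda k)+2\varepsilon_n\\
&\le\frac{\sqrt{\kappa k-\kappa+1}-\sqrt{\lambda k}}{\sqrt{\kappa k}-\sqrt{\lambda k}}\,\Gamma_k+2\varepsilon_n\le\Big(1-\frac ak\Big)\Gamma_k+2\varepsilon_n.
\end{align*}
Now $1-a/k\le[k/(k+1)]^a$ and $\Gamma_n\le\sqrt\kappa\,w_\Sigma$. Dividing by $k^a$ and summing, we find that $\Gamma_k\le C(k/n)^a(w_\Sigma+n\varepsilon_n)$ for $1\le k\le n$. The assumption $\epsilon\ge\delta_n$ gives $n\varepsilon_n\le Cw_\Sigma$. Iterating \eqref{eq:step}, we conclude that
\[
g_0((\kappa-1)k)-g_0(0)\le\Gamma_k+2k\varepsilon_n\le C(k/n)^aw_\Sigma.
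\]

Take $k:=\lceil64n\epsilon^2/(\kappa-1)\rceil\le Cn\epsilon^2$. If $k>n$, then $\epsilon\ge c$ and the theorem is trivial. Otherwise, \eqref{eq:gap} with $t^2=(\kappa-1)k/n$ yields $\epsilon\,\PM(|m(S)|\le\epsilon)\le C\epsilon^{1+\theta}w_\Sigma$.
\end{proof}

\begin{remark*}
(1) Let $d_K$ denote the Kolmogorov distance over lower orthants. In the setting of Corollary \ref{cor}(ii), any random vector $M'$ satisfies
\[
d_K(M',M_1)\le\PM(\|M'-M_1\|_\infty>\epsilon)+C\big[\epsilon(\ln_+d)^{\kappa/2}\big]^\alpha.
\]
Thus errors of order $o_{\PM}([\ln_+d]^{-\kappa/2})$ are negligible. By Theorem \ref{thm:lower}, a deterministic shift of order $[\ln_+d]^{-\kappa/2}$ need not be. For example, when the conditional standard deviations vary by a factor of $5/4$, we have $\kappa=4$. The tolerance is then $[\ln_+d]^{-2}$, against $[\ln_+d]^{-1/2}$ for normal vectors.

\noindent(2) Theorem \ref{thm:mds} gives the same tolerance for non-Gaussian increments when $\delta_nw_\Sigma^\kappa\to0$, and it cannot be improved there either. Indeed, for $\epsilon'=1$ a Brownian motion can replace the rule of Step 1 in the proof of Theorem \ref{thm:lower}. Rounding the rescaled test times to multiples of $1/n$ then gives conditionally Gaussian martingale differences with $\Sigma=I_d$, whose normalized sums converge in law to $M_1$ for each fixed $d$.

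\noindent(3) The bound of Theorem \ref{thm:mds} is at most
\[
C[\ln_+d]^{1/2}\big(\epsilon+\gamma^{1/2}[\ln_+d]^{3/4}n^{-1/4}\big)^\theta.
\]
Formally setting $\theta=1$, which corresponds to $\lambda=1$, gives Nazarov's bound plus the error $\gamma^{1/2}[\ln_+d]^{5/4}n^{-1/4}$ of Kojevnikov and Song (2022). Two-sided rectangles are covered by stacking $X_i$ and $-X_i$.

\noindent(4) Our sharpness statements concern the width and the number of facets. We have not determined the best power of $d$ in Corollary \ref{cor}(i). Nor do we claim that the outer exponent $\theta$ or the remainder $\delta_n$ in Theorem \ref{thm:mds} is optimal.
\end{remark*}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, S.N., Trokhimtchouk, M., 2010. Long-time asymptotics for fully nonlinear homogeneous parabolic equations. Calc. Var. Partial Differential Equations 38, 521--540.

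Armstrong, S.N., Zeitouni, O., 2016. Local asymptotics for controlled martingales. Ann. Appl. Probab. 26, 1467--1494.

Ball, K., 1993. The reverse isoperimetric problem for Gaussian measure. Discrete Comput. Geom. 10, 411--420.

Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bhatia, R., Davis, C., 2000. A better bound on the variance. Amer. Math. Monthly 107, 353--357.

Cardaliaguet, P., 2009. A note on the regularity of solutions of Hamilton--Jacobi equations with superlinear growth in the gradient variable. ESAIM Control Optim. Calc. Var. 15, 367--376.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2025. Sharp anti-concentration inequalities for extremum statistics via copulas. arXiv:2502.07699.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786--2819.

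Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162, 47--70.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

D'Apuzzo, L., Sbordone, C., 1990. Reverse H\"older inequalities: a sharp result. Rend. Mat. Appl. 10, 357--366.

El Karoui, N., Jeanblanc-Picqu\'e, M., Shreve, S.E., 1998. Robustness of the Black and Scholes formula. Math. Finance 8, 93--126.

Gurel-Gurevich, O., Peres, Y., Zeitouni, O., 2014. Localization for controlled random walks and martingales. Electron. Commun. Probab. 19.

Kamin, S., Peletier, L.A., V\'azquez, J.L., 1991. On the Barenblatt equation of elasto-plastic filtration. Indiana Univ. Math. J. 40, 1333--1362.

Kojevnikov, D., Song, K., 2022. A Berry--Esseen bound for vector-valued martingales. Statist. Probab. Lett. 186. arXiv:2011.00374.

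Krylov, N.V., 1980. Controlled Diffusion Processes. Springer.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Nazarov, F., 2003. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807. Springer, 169--187.

Su, Z.-Y., Sun, X., 2026. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Wu, W., Le, D., Kuchibhotla, A.K., Rinaldo, A., 2026. Berry--Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

}
\end{document}
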